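# THE SELECTION THRESHOLD OF THE COSSO FOR ALMOST EVERY ANOVA FUNCTION UNDER SMOOTH DEPENDENT DESIGNS

Claude

*Autonomous unpublished manuscript*

We find the threshold at which the COSSO stops selecting the correct components of a smoothing spline ANOVA model with interactions and dependent covariates. We assume smooth positive design densities, a fixed set of active components among a possibly growing number of candidates, and a tuning parameter that tends to zero more slowly than the noise level. We exclude a set of regression functions that is null under the Gaussian prior of the smoothing spline. Selection is then governed by one explicit number $\Gamma$, which depends on the design and on which components are active, but not on their shapes or sizes. The COSSO is selection consistent if $\Gamma<1$ and selects a false component if $\Gamma>1$. Only inactive interactions that contain an active component contribute to $\Gamma$. When the active components have order at most two and no active main effect belongs to two active interactions, $\Gamma<1$ under every such design, however strongly correlated. If one does, the COSSO can fail for almost every function. A slowly increasing weight on the order of interaction restores consistency for every pattern, every such design and almost every function, with no irrepresentable condition and no pilot estimate.

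**1. Introduction.** Suppose that we observe $n$ independent copies of $(X,y)$, where $y=f(X)+\varepsilon$, the covariates $X^{(1)},X^{(2)},\ldots$ take values in $[0,1]$, $E(\varepsilon|X)=0$ and $E\varepsilon^2<\infty$. The smoothing spline ANOVA (SS-ANOVA) model [10, 19] decomposes the regression function as

$$f(x)=b+\sum_{\alpha\in S}f_\alpha(x^{(\alpha)}),\tag{1}$$

where each $\alpha$ is a set of covariates. Singletons give main effects and larger sets give interactions. The component selection problem is to find $S$. For this purpose Lin and Zhang [13] introduced the COSSO, which penalizes least squares by the sum of the Sobolev norms of the components. They proved selection consistency for periodic functions observed on a regular lattice.

For dependent covariates the theory has followed that of the LASSO, whose selection consistency requires the irrepresentable condition [22, 23]. The work closest to ours is that of Bach [2], who extended this condition to sums of reproducing kernel Hilbert space (RKHS) norms. He assumed that $f$ lies in the RKHS and that the correlation operators between the spaces are compact; see also [7, 18]. Conditions of the same type appear in [15] for additive models and in [3, 14] for models with interactions. They limit the strength of the dependence, and the standard way to avoid them is to weight the penalty by a pilot estimate [11, 17, 21]. In linear models, random coefficients are known to relax the condition, although a bound on the correlations remains [5, 6].

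In this paper we show that the COSSO behaves quite differently from the LASSO at a typical regression function. Typical refers to the Gaussian prior for which the SS-ANOVA estimate is a posterior mean. Under smooth positive design densities and for fixed $S$, the irrepresentable condition is replaced almost surely by an explicit condition $\Gamma<1$ that does not involve $f$, and the threshold is sharp. For many patterns $S$ the condition holds under all such designs. For the others it can be enforced by weighting interactions according to their order.

The reason is that a draw from the prior lies just outside the RKHS. As the penalty decreases, each normalized fitted component oscillates faster and faster in all of its variables, and smooth dependence cannot pass an oscillation from one variable to another. For additive models this is a compactness phenomenon. With interactions compactness fails, because an oscillation in $x^{(1)}$ is visible to every component that involves $x^{(1)}$. The main work is to compute how much of it each component sees.

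Section 2 defines $\Gamma$ and states the main theorem. Section 3 treats two-way models and weighted penalties. Section 4 reduces selection to a population problem, and Section 5 describes the limit of that problem. Two examples in Section 6 show the role of the assumptions, and Section 7 is a discussion. All proofs are in the Appendix.

## 2. The COSSO under a dependent design.

2.1. *The estimator.* Fix an integer $\ell\ge2$; cubic splines correspond to $\ell=2$. Let $\bar H$ consist of the functions in the $\ell$th-order Sobolev space on $[0,1]$ with integral zero. As in [13], its norm is

$$\|g\|^2=\sum_{\nu=1}^{\ell-1}\Big(\int_0^1g^{(\nu)}\Big)^2+\int_0^1(g^{(\ell)})^2 .$$

Let $\mathcal F^\alpha=\bigotimes_{j\in\alpha}\bar H$, with reproducing kernel $R_\alpha$. Let $\mathcal L^\alpha$ be its closure in the Lebesgue norm $\|\cdot\|_2$, and let $g_\alpha$ be the component of a function $g$ in $\mathcal L^\alpha$. Put $\mathcal F_S=\{1\}\oplus\bigoplus_{\alpha\in S}\mathcal F^\alpha$, with closure $\mathcal L_S$. Norms and inner products without a subscript are those of the RKHS. The subscripts $X$ and $n$ refer to $L_2$ of the design distribution and of the empirical distribution.

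Let $\mathcal A$ be a finite or countable family of nonempty sets of at most $r$ covariates. The active set $S\subset\mathcal A$ is finite and fixed, and $V$ is the union of its members. At sample size $n$ the candidates form a family $\mathcal A_n\supset S$ of size $p_n<\infty$, and $\mathcal A_n$ increases to $\mathcal A$. We minimize

$$\tfrac12\|y-g\|_n^2+t\sum_{\alpha\in\mathcal A_n}w_\alpha\|g_\alpha\|,\qquad w_\alpha=w^{|\alpha|-1},\quad w\ge1,\tag{2}$$

over $\mathcal F_{\mathcal A_n}$. The COSSO of [13] is the case $w=1$.

2.2. *Design, prior and tuning.* Our only assumption on the design is the following.

(D) There is a constant $C_0$ such that, for every $\beta\in\mathcal A$, the vector $X^{(V\cup\beta)}$ has a density $q_\beta\ge1/C_0$ on the unit cube, with continuous derivatives $|\partial^\nu q_\beta|\le C_0$ whenever $0\le\nu_j\le\ell+1$ for all $j$.

We write $q$ for the density of $X^{(V)}$. The constant $C_0$ may be arbitrarily large. With finitely many covariates, every smooth positive density satisfies (D).

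Under the prior, $b$ is arbitrary and the $f_\alpha$, $\alpha\in S$, are independent centered Gaussian processes with covariances $\sigma_\alpha^2R_\alpha$, $\sigma_\alpha>0$. "Almost every $f$" refers to this measure. The prior only specifies the null sets, and probabilities concerning the estimator are computed with $f$ fixed. By the Cameron–Martin theorem [4], an almost sure statement also holds for any given element of $\mathcal F_S$ plus a draw from the prior, however small the $\sigma_\alpha$ are.

A tuning range is a sequence of intervals $[t_n^-,t_n^+]$ with

$$t_n^+\to0,\qquad n(t_n^-)^2/\log(2p_n)\to\infty.\tag{3}$$

Such ranges exist whenever $\log p_n=o(n)$. The parameter $\lambda$ of [13] is proportional to $t^2$, so for fixed $p_n$ this is the range $\lambda\to0$, $n\lambda\to\infty$ of their lattice result.

We say that (2) is *consistent* if, for every tuning range, with probability tending to one, every minimizer at every $t$ in the range has nonzero components exactly on $S$. We say that it *overselects* if, in the same sense, every minimizer has a nonzero component outside $S$. Both notions cover data-dependent choices of $t$ within the range.

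2.3. *The design constant.* Fix $\alpha\in S$ and write a point as $(x,z)$, where $x$ holds the coordinates in $\alpha$. The active interactions that contain $\alpha$ determine a space of functions of $z$,

$$\mathcal L_{S/\alpha}=\{1\}\oplus\bigoplus_{\gamma\in S,\ \gamma\supsetneq\alpha}\mathcal L^{\gamma\setminus\alpha}.$$

For each $x$, let $\psi_\alpha(x,\cdot)$ be the unique element of this space with

$$\int\psi_\alpha(x,z)g(z)q(x,z)\,dz=\int g(z)\,dz\qquad\text{for all }g\in\mathcal L_{S/\alpha}.\tag{4}$$

Thus $\psi_\alpha$ reweights the design so that it looks uniform to these interactions. The weights may be negative. Put

$$\omega_\alpha(x)=\Big\{\int\psi_\alpha(x,z)\,dz\Big\}^{-1}=\min\Big\{\int g^2q(x,z)\,dz:\ g\in\mathcal L_{S/\alpha},\ \int g=1\Big\},$$

which lies between $1/C_0$ and $C_0$. Let $\pi_\alpha$ be the probability measure on $[0,1]^\alpha$ with density proportional to $\omega_\alpha^{1/(2\ell)}$. For $\beta\supsetneq\alpha$ define

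$$M_{\alpha\beta}(x)=\int R_{\beta\setminus\alpha}(z,\cdot)\,\psi_\alpha(x,z)\,q_\beta(x,z)\,dz\ \in\ \mathcal F^{\beta\setminus\alpha}.$$

Finally, with empty sums and suprema equal to zero, let

$$\Gamma_\beta=\sum_{\alpha\in S,\ \alpha\subset\beta}w^{-2|\beta\setminus\alpha|}\int\|M_{\alpha\beta}(x)\|^2\,\pi_\alpha(dx),\qquad\Gamma=\sup_{\beta\in\mathcal A\setminus S}\Gamma_\beta.\tag{5}$$

2.4. *The selection threshold.*

THEOREM 1. *Assume* (D) *and fix $w\ge1$. For almost every $f$, the estimator* (2) *is consistent if $\Gamma<1$ and overselects if $\Gamma>1$.*

The constant $\Gamma$ does not depend on $f$, on the prior variances or on the noise. An inactive component that contains no active component has $\Gamma_\beta=0$, however closely it is correlated with the active ones. This applies in particular to every inactive main effect. Under the uniform design $\psi_\alpha=1$ and $M_{\alpha\beta}=0$, so $\Gamma=0$, in agreement with the lattice result of [13].

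**3. Two-way models and weighted penalties.** Call a covariate $k$ a *hub* of degree $d\ge2$ if its main effect is active and it belongs to exactly $d$ active two-way interactions. Hubs decide whether the unweighted COSSO can be misled by a smooth design.

THEOREM 2. *Suppose that every member of $S$ has at most two elements.*

(i) *If there is no hub and $w=1$, then $\Gamma<0.98$ for every $\mathcal A$ and every design satisfying* (D). *Hence the COSSO is consistent for almost every $f$.*

(ii) *Let $k$ be a hub of degree $d$, and suppose that $\{k,j\}\in\mathcal A$ for some $j\notin V$. For each fixed $w<d-1/2$, and in particular for $w=1$, there is a design satisfying* (D) *under which* (2) *overselects for almost every $f$.*

Part (i) covers every pattern in the bivariate model analyzed in [13]. It also covers additive $f$, and $f$ whose two-way interactions involve disjoint pairs, with candidates of any bounded order.

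By part (ii), no fixed weight works for all patterns and designs. A slowly increasing weight does.

THEOREM 3. *Assume* (D)*, let $S$ be arbitrary, and take $w=\log\log(1/t)$ in* (2). *Then* (2) *is consistent for almost every $f$. The same holds for any fixed $w\ge2^{r/2}C_0$.*

With the first choice, (2) is a single convex program whose weights use no knowledge of $f$, $S$ or the design.

**4. A population formulation.** Let $g^t$ be the unique minimizer over $\mathcal F_S$ of $\frac12\|f-g\|_X^2+t\sum_{\alpha\in S}w_\alpha\|g_\alpha\|$. Its components are nonzero for small $t$, by Lemma 2 below. With $u_\alpha=g^t_\alpha/\|g^t_\alpha\|$, the optimality condition is

$$\langle f-g^t,h\rangle_X=t\sum_{\alpha\in S}w_\alpha\langle u_\alpha,h_\alpha\rangle,\qquad h\in\mathcal F_S.\tag{6}$$

Let $\hat g$ be any minimizer of (2) restricted to $\mathcal F_S$. For $\beta\notin S$ define the population and sample indices

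$$\iota_\beta(t)=\sup_h\frac{\langle f-g^t,h\rangle_X}{tw_\beta},\qquad\hat\iota_\beta(t)=\sup_h\frac{\langle y-\hat g,h\rangle_n}{tw_\beta},$$

where $h$ ranges over the unit ball of $\mathcal F^\beta$. Let $\Pi$ be the projection onto $\mathcal L_S$ that is orthogonal for $\langle\cdot,\cdot\rangle_X$. Lemmas 1–5 all assume (D).

LEMMA 1. *The projection $\Pi$ maps $\mathcal F^\beta$ into $\mathcal F_S$, and $\|\Pi h\|\le C\|h\|$ with $C$ independent of $\beta$.*

Since $f-g^t\in\mathcal L_S$, it follows from (6) that

$$\iota_\beta(t)=w_\beta^{-1}\sup_h\sum_{\alpha\in S}w_\alpha\langle u_\alpha,(\Pi h)_\alpha\rangle.\tag{7}$$

LEMMA 2. *The following statements hold for almost every $f$, and also for every $f\in\mathcal F_S$ with nonzero components. They are uniform in $1\le w\le\log(1/t)$.*

(i) *$\|g^t-f\|_2\to0$ as $t\to0$.*

(ii) *Uniformly over a tuning range, over $\beta\in\mathcal A_n\setminus S$ and over the choice of $\hat g$, we have $\|\hat g-f\|_2\to0$ and $\hat\iota_\beta-\iota_\beta\to0$ in probability.*

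(iii) *The estimator is consistent if $\limsup_{t\to0}\sup_{\beta\notin S}\iota_\beta(t)<1$. It overselects if $\liminf_{t\to0}\iota_\beta(t)>1$ for some $\beta\notin S$.*

Part (iii) is the primal–dual witness argument of [20]. If $f\in\mathcal F_S$ and $w$ is fixed, then the penalty of $g^t$ is at most that of $f$. Together with (i), this gives $u_\alpha\to f_\alpha/\|f_\alpha\|$, and (7) tends to the usual irrepresentable index. For a typical $f$, the unit vectors $u_\alpha$ have no limit in norm.

**5. The limit of the index.** The complexification of $\bar H$ has an orthonormal basis consisting of $\ell$ polynomials and the functions

$$\varphi_k(x)=e^{2\pi ikx}/(2\pi ik)^\ell,\qquad k\in\mathbb Z\setminus\{0\}.$$

Let $Q^K$ be the projection onto the polynomials and the $\varphi_k$ with $|k|\le K$. We write $Q^K_j$ when it acts on coordinate $j$ of a tensor product.

Put $D_\alpha=\prod_{j\in\alpha}\partial_j^\ell$, an operator from $\mathcal F^\alpha$ onto $L_2([0,1]^\alpha)$. Its adjoint $D_\alpha^*$ is an isometry. Under $D_\alpha$, the projection $Q_j^K$ becomes truncation of the Fourier series in $x^{(j)}$, and

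$$\|u-D_\alpha^*D_\alpha u\|\le\sum_{j\in\alpha}\|Q_j^Ku\|.\tag{8}$$

The first step is that $u_\alpha$ escapes to high frequencies in each of its variables separately.

LEMMA 3. *Let $L=\lfloor\log(1/t)\rfloor$ and $K=\lceil L^{1/3}\rceil$. For almost every $f$, all small $t$ and all $1\le w\le\log(1/t)$,*

$$w_\alpha\|Q_j^Ku_\alpha\|\le Cw^rL^{-1/6},\qquad j\in\alpha\in S.$$

The second step locates the energy of the oscillation.

LEMMA 4. *For fixed $w$ and almost every $f$, the measure $(D_\alpha u_\alpha)^2\,dx$ converges weakly to $\pi_\alpha$ as $t\to0$.*

Thus $\pi_\alpha$ is a defect measure, in the spirit of [8]. The exponent $1/(2\ell)$ is that of Silverman's local bandwidth for a univariate spline [16], with the design density replaced by $\omega_\alpha$.

The last step shows how an inactive component responds to such an oscillation.

LEMMA 5. *Let $\alpha\in S$ and $\beta\notin S$, and let $u\in\mathcal F^\alpha$ and $h\in\mathcal F^\beta$ have norm at most one. Put $Y_{\alpha\beta}=(D_\alpha^*\otimes I)\{(D_\alpha u)M_{\alpha\beta}\}\in\mathcal F^\beta$ if $\alpha\subset\beta$, and $Y_{\alpha\beta}=0$ otherwise. Then for all $K\ge1$,*

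$$|\langle u,(\Pi h)_\alpha\rangle-\langle Y_{\alpha\beta},h\rangle|\le C\Big(K^{-1/2}+\sum_{j\in\alpha}\|Q_j^Ku\|\Big).$$

For $u=u_\alpha$, the vectors $Y_{\alpha\beta}$ belonging to different $\alpha$ oscillate in different sets of variables. They are therefore asymptotically orthogonal, which explains the sum of squares in (5).

**6. Examples.**

EXAMPLE 1 (The null set is needed). Let $X^{(1)},X^{(2)}$ be independent and uniform. Given them, let $X^{(3)}$ have density proportional to $\exp[-\{z-(X^{(1)}+X^{(2)})/2\}^2/\delta]$ on $[0,1]$. Fit the additive model with $S=\{\{1\},\{2\}\}$. Then (D) holds and $\Gamma=0$ for every $\delta>0$.

Now take $f=x^{(1)}+x^{(2)}$. Both active directions converge to $x-1/2$, and $\langle x-1/2,g\rangle=g(1)-g(0)$. Letting $t\to0$ and then $\delta\to0$, the sum in (7) tends to $4\int\operatorname{sign}(z-1/2)h(z)\,dz$. This functional equals one at the unit vector $z-1/2$ and is nonzero at the orthogonal vector $\sin2\pi z$, so its norm exceeds one. For small $\delta$ the COSSO therefore overselects at this $f$. After an arbitrarily small multiple of a prior draw is added, it is almost surely consistent.

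This effect is due to the Sobolev norm. If $L_2$ norms are penalized instead, as in [15], the active directions converge to $f_k/\|f_k\|_2$. Testing with a linear $h$ then gives a population index of at least $2^{-1/2}\sum_{k=1}^2\operatorname{corr}\{f_k(X^{(k)}),X^{(k)}\}$ in the limit $\delta\to0$. This exceeds one on an open set of positive prior probability.

EXAMPLE 2 (Smoothness matters even for weak dependence). Let $\phi(x)=\operatorname{sign}(x-1/2)$, and let two covariates have density $1+\delta\phi(x^{(1)})\phi(x^{(2)})$ with $0<\delta<1$. Take $S=\{\{1\}\}$. Formula (5) gives zero, but $\iota_{\{2\}}(t)$ is almost surely unbounded as $t\to0$, for every $\delta$. This is verified at the end of the Appendix.

**7. Discussion.** For typical functions and smooth designs, the only obstruction to consistency of the COSSO comes from interactions that contain an active term, and weighting by order removes it. Whenever (2) is consistent, a smoothing spline refitted on the selected components equals the one fitted with knowledge of $S$, with probability tending to one.

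Several limits of the results should be noted. They concern the exact minimizer of (2) in the range (3), and we do not claim that cross-validation picks a value in this range. The space $\mathcal F_S$ is itself a null set, so the theorems say nothing about any particular smooth $f$. The bound in Lemma 3 decays only logarithmically, and we give no explicit sample size at which the limit takes over. The critical case $\Gamma=1$, a growing set $S$, and the identity of the false components when $\Gamma>1$ remain open.

## APPENDIX

**Proofs.** Constants $c,C>0$ do not depend on $n$, $t$, $K$ or $\beta$. They do not depend on $w$ except where $w$ is fixed. In Lemmas 2–4 and their applications they may depend on $f$. We write $\mathsf m_j$ for integration over $x^{(j)}$.

We first record three facts.

*The kernel.* Let $R$ be the kernel of $\bar H$. For $\ell=2$, its explicit form [10] gives

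$$R(x,x)\le\tfrac14+\tfrac1{144}+\tfrac1{720}=\tfrac{31}{120}=:\kappa .$$

By the Poincaré inequality the norm increases with $\ell$, so the bound holds for all $\ell\ge2$.

*The eigenfunctions.* Let $e_i$ be the $L_2$-normalized eigenfunctions of $R$, with eigenvalues $0<\eta_i<1$. On the span of the $e_i$ with $\eta_i\ge\lambda$ we have $\|g\|\le\lambda^{-1/2}\|g\|_2$. The interpolation inequality $\|g\|_\infty\le C\|g\|_2^{1-1/(2\ell)}\|g\|^{1/(2\ell)}$ [1] then gives $\sum_{\eta_i\ge\lambda}e_i(x)^2\le C\lambda^{-1/(2\ell)}$. Since $3/10>1/(2\ell)$, summing over dyadic $\lambda$ shows that

$$\sum_i\eta_i^{3/10}e_i(x)^2\quad\text{converges uniformly on }[0,1].\tag{A.1}$$

*The weights.* We have $\psi_\alpha(x,\cdot)=T(x)^{-1}1$, where $T(x)\ge1/C_0$ is the compression to $\mathcal L_{S/\alpha}$ of multiplication by $q(x,\cdot)$. Hence $x\mapsto\psi_\alpha(x,\cdot)\in L_2$ is continuously differentiable, and $M_{\alpha\beta}$ is bounded and Lipschitz uniformly in $\beta$. Since $\int\psi_\alpha^2q\,dz=1/\omega_\alpha\le C_0$, the Cauchy–Schwarz inequality gives

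$$\|M_{\alpha\beta}(x)\|\le\kappa^{|\beta\setminus\alpha|/2}\int|\psi_\alpha|q\,dz\le C_0\kappa^{|\beta\setminus\alpha|/2}.\tag{A.2}$$

PROOF OF LEMMA 1. Let $U=V\cup\beta$. For $B\subset U$ define

$$E_B=\sum_{\gamma\in S\cup\{\emptyset\},\ \gamma\supset B}\ \prod_{j\in\gamma\setminus B}(I-\mathsf m_j)\prod_{j\in U\setminus\gamma}\mathsf m_j .$$

This is an orthogonal projection in $L_2([0,1]^U)$, and $E_\emptyset$ has range $\mathcal L_S$. Since $\partial_j\mathsf m_j=0$, for a multi-index $\nu$ with support $B$ we have

$$\partial^\nu E_\emptyset=E_B\partial^\nu.\tag{A.3}$$

Let $W$ be the space of functions with $\partial^\nu g\in L_2$ whenever $\max_j\nu_j\le\ell$. It is the tensor product of the univariate Sobolev spaces, so its norm is equivalent to the RKHS norm and $W\cap\mathcal L_S=\mathcal F_S$.

For $0\le s\le1$ put $q^s=1-s+sq_\beta$ and $T_sg=E_\emptyset(q^sg)$. By (D), $T_s$ is bounded on $\mathcal F_S$. For $g\in\mathcal F_S$, (A.3) gives $\partial^\nu g=E_B\partial^\nu g$. Therefore

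$$\langle\partial^\nu T_sg,\partial^\nu g\rangle_2=\langle\partial^\nu(q^sg),\partial^\nu g\rangle_2\ge c\|\partial^\nu g\|_2^2-C\|\partial^\nu g\|_2\sum_{\nu'\le\nu,\ \nu'\ne\nu}\|\partial^{\nu'}g\|_2 .$$

Induction on $\nu$ gives $\|g\|\le C\|T_sg\|$, uniformly in $s$ and $\beta$. Since $T_0=I$, the method of continuity ([9], Theorem 5.2) shows that $T_1$ is onto. For $h\in\mathcal F^\beta$, the function $g=T_1^{-1}E_\emptyset(q_\beta h)$ satisfies $E_\emptyset\{q_\beta(g-h)\}=0$. This says that $g=\Pi h$. □

PROOF OF LEMMA 2. For functions of a finite set $U$ of covariates, use the tensor products of the $e_i$ and of the constant function, to which we assign eigenvalue one. Continue to write $\eta_i$ for the product eigenvalues, and write $g_i$ for the coefficients of $g$. Define $|g|^2=\sum_i\eta_i^{-3/10}g_i^2$. By (A.1), this is the norm of an RKHS $G_U$ whose kernel is bounded by $C^{|U|}$. Hölder's inequality gives

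$$\|g\|_2\le|g|\le\|g\|_2^{7/10}\|g\|^{3/10}.\tag{A.4}$$

Since $\sum_i\eta_i^{1/3}<\infty$, almost every $f$ satisfies $\sum_i\eta_i^{-2/3}f_i^2<\infty$, as does every $f\in\mathcal F_S$. We use only this property and $f_\alpha\ne0$ for $\alpha\in S$.

(i) Let $\tilde f$ keep the coefficients of $f$ with $\eta_i\ge t^{6/5}$. Then $\|f-\tilde f\|_2\le Ct^{2/5}$, $\|\tilde f\|\le Ct^{-1/5}$ and $|f-\tilde f|\to0$. Comparing the population objective at $g^t$ and at $\tilde f$ gives $\|g^t-\tilde f\|_2\le Cw^rt^{2/5}$ and $\|g^t-\tilde f\|\le Cw^rt^{-1/5}$. By (A.4), $|g^t-\tilde f|\le Cw^rt^{11/50}$. Hence $|g^t-f|\to0$, which proves (i). In particular, $\|g^t_\alpha\|\ge c$ for small $t$.

(ii) Let $E_n$ be the empirical mean. Let $Z_n$ be the least number such that

$$|(E_n-E)(gg')|\le Z_n|g||g'|,\qquad|E_n(\varepsilon g)|\le Z_n|g|$$

for all $\beta\in\mathcal A_n$ and $g,g'\in G_{V\cup\beta}$. If $k_x$ represents evaluation in $G_{V\cup\beta}$, then $Z_n$ is at most the largest norm of the $2p_n$ Hilbert space averages $(E_n-E)(k_X\otimes k_X)$ and $E_n(\varepsilon k_X)$. Symmetrize and condition on the data. By the bounded differences inequality, each norm is then sub-Gaussian with scale $C\{E_n(1+\varepsilon^2)/n\}^{1/2}$. Thus $EZ_n\le C\{\log(2p_n)/n\}^{1/2}$, and $Z_n/t_n^-\to0$ in probability.

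The rest of the argument is deterministic. We work on the event that $Z_n\le t_n^-$ and $\|y\|_n^2\le Ey^2+1$, whose probability tends to one. The sample version of (6) holds with subgradients $\hat u_\alpha$ satisfying $\|\hat u_\alpha\|\le1$ and $\langle\hat u_\alpha,\hat g_\alpha\rangle=\|\hat g_\alpha\|$. Put $\Delta=\hat g-g^t$. Comparing each objective with its value at zero gives $\|\Delta\|\le C/t$. For small $t$ and $h\in G_{V\cup\beta}$,

$$|\langle y-\hat g,h\rangle_n-\langle f-\hat g,h\rangle_X|\le Z_n(2+|\Delta|)|h|.\tag{A.5}$$

Take $h=\Delta$ and use the two optimality conditions to get

$$\|\Delta\|_X^2+t\sum_\alpha w_\alpha\langle\hat u_\alpha-u_\alpha,\Delta_\alpha\rangle\le t(2+|\Delta|)|\Delta|.\tag{A.6}$$

Here

$$\langle\hat u_\alpha-u_\alpha,\Delta_\alpha\rangle\ge\|g^t_\alpha\|(1-\langle\hat u_\alpha,u_\alpha\rangle)\ge c\|\hat u_\alpha-u_\alpha\|^2 .$$

By (A.4), $\|\Delta\|_X^2\ge c\,t^{6/7}|\Delta|^{20/7}$. Hence (A.6) gives $|\Delta|^{13/7}\le Ct^{1/7}(2+|\Delta|)$, and so $|\Delta|\le Ct^{1/13}$. This proves the first claim, and (A.6) then gives $\|\hat u_\alpha-u_\alpha\|\le Ct^{1/26}$.

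For a unit vector $h\in\mathcal F^\beta$, apply (A.5) to $h-\Pi h$. The population term vanishes, and $|h-\Pi h|\le C$ by Lemma 1. Thus

$$\langle y-\hat g,h\rangle_n=t\sum_\alpha w_\alpha\langle\hat u_\alpha,(\Pi h)_\alpha\rangle+O(Z_n).$$

Comparison with (7) yields $|\hat\iota_\beta-\iota_\beta|\le C(w^rt^{1/26}+Z_n/t)$.

(iii) A restricted minimizer $\hat g$ minimizes (2) if and only if $\hat\iota_\beta\le1$ for all $\beta\in\mathcal A_n\setminus S$. So if some index exceeds one, no minimizer lies in $\mathcal F_S$. Suppose instead that all indices are below one. All minimizers of (2) have the same residual vector, and a nonzero $\beta$ component would force $\hat\iota_\beta=1$. Hence every minimizer is a restricted minimizer, and by (ii) its components on $S$ are nonzero. □

PROOF OF LEMMA 3. Let $\mathcal H=\bigoplus_{\alpha\in S}\mathcal F^\alpha$, with coordinate projections $P^\alpha$. Define an operator $\Sigma$ and a vector $\zeta$ by

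$$\langle\Sigma g,h\rangle=\operatorname{cov}\{g(X),h(X)\},\qquad\langle\zeta,h\rangle=\operatorname{cov}\{f(X),h(X)\}.$$

For a vector $\lambda=(\lambda_\alpha)$ with positive entries, put

$$\Lambda=\sum_\alpha\lambda_\alpha P^\alpha,\quad\tilde\Sigma=\Lambda^{-1/2}\Sigma\Lambda^{-1/2},\quad A=\tilde\Sigma(I+\tilde\Sigma)^{-1},\quad v(\lambda)=\Lambda(\Sigma+\Lambda)^{-1}\zeta .$$

By (6),

$$v_\alpha(\lambda)=tw_\alpha u_\alpha\qquad\text{at }\lambda_\alpha=tw_\alpha/\|g^t_\alpha\|.\tag{A.7}$$

Since $c\le\|g^t_\alpha\|\le C/t$, this $\lambda$ lies in the box $B_L=[e^{-3L},e^{-L/2}]^S$ for small $t$. It depends on $f$, so we need bounds that are uniform over $B_L$.

*Step 1: concentration.* Let $\sigma=\sum_\alpha\sigma_\alpha P^\alpha$. Under the prior, $\zeta$ is Gaussian with covariance $\Sigma\sigma^2\Sigma$. For fixed $\lambda$, the vector $v(\lambda)$ is therefore Gaussian with covariance $GG^*$, where $G=\Lambda^{1/2}A\Lambda^{1/2}\sigma$. For an operator $T$ defined on $\mathcal F^\alpha$, the prior mean of $\|Tv_\alpha(\lambda)\|^2$ is

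$$\Phi(T,\lambda)^2=\lambda_\alpha\sum_{\gamma\in S}\lambda_\gamma\sigma_\gamma^2\|TP^\alpha AP^\gamma\|_{\rm HS}^2,\tag{A.8}$$

where HS denotes the Hilbert–Schmidt norm.

Let $T_L$ be any deterministic sequence of such operators with norm at most one. We claim that almost surely, for all large $L$ and all $\lambda\in B_L$,

$$\big|\,\|T_Lv_\alpha(\lambda)\|-\Phi(T_L,\lambda)\big|\le CL\max_\gamma\lambda_\gamma.\tag{A.9}$$

Since $\|G\|\le C\max_\gamma\lambda_\gamma$, Gaussian concentration [4] gives failure probability at most $2e^{-L^2}$ at each fixed $\lambda$. A grid of mesh $e^{-10L}$ in $B_L$ has at most $e^{CL}$ points, so the Borel–Cantelli lemma proves the claim on the grid. The map $\lambda\mapsto\Lambda(\Sigma+\Lambda)^{-1}$ has Lipschitz constant at most $Ce^{6L}$ on $B_L$. Passing to the nearest grid point thus changes both terms in (A.9) by $O(e^{-4L})$, and the claim follows.

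*Step 2: traces.* For $k\in(\mathbb Z\setminus\{0\})^\alpha$ let $\varphi_k=\bigotimes_j\varphi_{k_j}$ and $\mu_k=\|\varphi_k\|_2^2=\prod_j(2\pi k_j)^{-2\ell}$. The elementary count of lattice points under a hyperbola, used for these spaces in [12], gives

$$N_\alpha:=\#\{k:\mu_k\ge\lambda_\alpha\}=\{c_\alpha+o(1)\}\lambda_\alpha^{-1/(2\ell)}\log^{|\alpha|-1}(1/\lambda_\alpha).\tag{A.10}$$

Every vector $\varphi$ of the tensor basis of $\mathcal F^\alpha$, including those with polynomial factors, satisfies

$$\|A\varphi\|^2\le\langle A\varphi,\varphi\rangle\le C\min(1,\|\varphi\|_2^2/\lambda_\alpha),\tag{A.11}$$

because $0\le A\le I$ and $A\le\tilde\Sigma$. Summing over dyadic ranges of $\|\varphi\|_2^2$ gives, on $B_L$,

$$\operatorname{tr}(P^\alpha A)\le CN_\alpha,\qquad\operatorname{tr}(Q_j^KP^\alpha A)\le CKN_\alpha/L.\tag{A.12}$$

For the second bound, there are $2K+\ell$ choices of the $j$th factor, and the sum over the other factors has one logarithm fewer. If $|\alpha|=1$, the trace is at most $2K+\ell$.

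For orthogonal projections $E,E'$ we have $\|EAE'\|_{\rm HS}^2\le\min\{\operatorname{tr}(EA),\operatorname{tr}(E'A)\}$, and we bound this minimum by the geometric mean. Put $\varrho_\alpha=\lambda_\alpha N_\alpha^{1/2}$ and $\varrho=\max_\alpha\varrho_\alpha$. Then (A.8) gives the upper bounds in

$$c\varrho_\alpha^2\le\Phi(I,\lambda)^2\le C\varrho_\alpha\varrho,\qquad\Phi(Q_j^K,\lambda)^2\le C\varrho^2(K/L)^{1/2}.\tag{A.13}$$

For the lower bound, let $\Sigma_0$ and $A_0$ be the block diagonal versions of $\Sigma$ and $A$ for the uniform design. Since $\Sigma\ge c\Sigma_0$ and $s/(1+s)$ is operator monotone, $A\ge cA_0$. The $\varphi_k$ are also orthogonal in $L_2$, so by the minimax principle the $\alpha$ block of $A_0$ has at least $N_\alpha$ eigenvalues that are at least $1/2$. Hence $\|P^\alpha AP^\alpha\|_{\rm HS}^2\ge cN_\alpha$.

*Step 3: the solution.* On $B_L$ we have $N_\gamma\ge ce^{L/(4\ell)}$, so the error in (A.9) is at most $C\varrho Le^{-L/(8\ell)}$. Take $\lambda$ as in (A.7). The lower bound in (A.13), at the $\alpha$ with $\varrho_\alpha=\varrho$, gives $\varrho\le Ctw^r$. The last bound in (A.13), with $K=\lceil L^{1/3}\rceil$, then gives $tw_\alpha\|Q_j^Ku_\alpha\|\le Ctw^rL^{-1/6}$. □

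When $w$ is fixed, the same estimates give $t^2\le C\varrho_\alpha\varrho+o(t^2)$. Together with (A.10), this shows that at the solution (A.7),

$$ct\le\varrho_\alpha\le Ct\ \text{ for all }\alpha\in S,\qquad\lambda_\gamma/\lambda_\alpha\to0\ \text{ if }|\gamma|>|\alpha|.\tag{A.14}$$

The next lemma computes the action of $A$ on a rapidly oscillating basis vector. Write $\chi_k(x)=e^{2\pi ik\cdot x}$, so that $\varphi_k=D_\alpha^*\chi_k$.

LEMMA A.1. *Fix $\alpha\in S$. Let $\lambda$ and $k$ vary along a sequence such that $\min_j|k_j|\to\infty$, $\lambda_\alpha/\mu_k\to s\in(0,\infty)$, and $\lambda_\gamma/\lambda_\alpha\to0$ for all $\gamma\in S$ with $\gamma\supsetneq\alpha$. Put $a=\omega_\alpha/(\omega_\alpha+s)$. Then $A\varphi_k-D_\alpha^*(a\chi_k)\to0$ in $\mathcal H$.*

PROOF. Drop the subscript $\alpha$ from $D$, $\omega$ and $\psi$. Define the inner product $[g,h]=\lambda_\alpha^{-1}\langle(\Sigma+\Lambda)g,h\rangle$, and let $g^*$ solve $[g^*,h]=\langle\varphi_k,h_\alpha\rangle$ for all $h\in\mathcal H$. Then $(I-A)\varphi_k=\lambda_\alpha^{-1/2}\Lambda^{1/2}g^*$. We construct an approximation to $g^*$.

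Let $\rho=(1-a)\omega\psi=sa\psi$, so that $\int\rho\,dz=1-a$. Given $\delta>0$, choose $\tilde\rho$ with $\|\tilde\rho-\rho\|_2\le\delta$ that is a finite sum of products of a smooth function of $x$, compactly supported in the open cube, and a smooth element of $\mathcal L_{S/\alpha}$. Put

$$g=\prod_{j\in\alpha}(I-\mathsf m_j)(\varphi_k\tilde\rho).$$

Then $g\in\mathcal H$, its components vanish unless $\gamma\supset\alpha$, and $\|g\|=O(1)$ for fixed $\delta$. Below, $\approx$ means that the error is at most $C\delta+o(1)$, with $C$ independent of $\delta$. The Riemann–Lebesgue lemma gives $\mu_k^{-1/2}\|g-\varphi_k\rho\|_2\approx0$. Compact support gives $g_\alpha=D^*Dg_\alpha$, and the Leibniz rule gives $Dg_\alpha\approx(1-a)\chi_k$. Since $\lambda_\gamma/\lambda_\alpha\to0$ for $\gamma\supsetneq\alpha$,

$$\lambda_\alpha^{-1/2}\Lambda^{1/2}g\approx D^*\{(1-a)\chi_k\}.\tag{A.15}$$

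Let $[h,h]\le1$. Then $\|\lambda_\alpha^{-1/2}\Lambda^{1/2}h\|\le1$ and $\|h\|_2\le C\mu_k^{1/2}$. Hence

$$\lambda_\alpha^{-1}\langle\Sigma g,h\rangle\approx\mu_k^{-1}\iint\varphi_k\,a\,\psi\,q\,\overline{(h-Eh)}\,dx\,dz .$$

Split $h-Eh$ into its components. A component $\gamma\not\supset\alpha$, including the constant, does not depend on some $x^{(j)}$ with $j\in\alpha$. The $k_j$th Fourier coefficient of $a\psi q$ in that variable tends to zero in $L_2$, so the component contributes $o(1)$. By (4), the components $\gamma\supsetneq\alpha$ contribute zero, and $h_\alpha$ contributes $\mu_k^{-1}\int\varphi_ka\bar h_\alpha$.

Choose a smooth compactly supported $\tilde a$ with $\|\tilde a-a\|_2\le\delta$. Since $\mu_k^{-1}\varphi_k=\prod_j(-2\pi ik_j)^\ell\chi_k$, integration by parts gives

$$\mu_k^{-1}\int\varphi_k\tilde a\bar h_\alpha=\int\tilde a\chi_kD\bar h_\alpha+o(1).$$

Therefore $\lambda_\alpha^{-1}\langle\Sigma g,h\rangle\approx\langle D^*(a\chi_k),h_\alpha\rangle$. Combining this with (A.15), we obtain $[g,h]\approx\langle\varphi_k,h_\alpha\rangle$ uniformly over $[h,h]\le1$. It follows that $[g-g^*,g-g^*]^{1/2}\approx0$, so (A.15) also holds for $g^*$. Let $\delta\to0$. □

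PROOF OF LEMMA 4. Let $\theta$ be continuous on $[0,1]^\alpha$ with $|\theta|\le1$, and let $\lambda$ follow the solution (A.7), so that (A.14) holds. We compute Hilbert–Schmidt norms by summing over the tensor basis of $\mathcal F^\alpha$.

Fix $J$ and $M$. By (A.12), basis vectors with a polynomial factor or with some $|k_j|\le J$ contribute $o(N_\alpha)$ to $\sum\|A\varphi\|^2$. By (A.10) and (A.11), those with $\lambda_\alpha/\mu_k\notin[1/M,M]$ contribute at most $\{CM^{-1/(2\ell)}+o(1)\}N_\alpha$.

There remain $O(N_\alpha)$ vectors. Since Lemma A.1 holds along every sequence, its error is uniformly small on them when $J$ is large and $t$ is small. Also, by (A.10),

$$N_\alpha^{-1}\#\{k:\lambda_\alpha/\mu_k\le s\}\to s^{1/(2\ell)}.$$

Letting $t\to0$, then $J\to\infty$, and then $M\to\infty$, we get

$$N_\alpha^{-1}\|\theta D_\alpha P^\alpha AP^\alpha\|_{\rm HS}^2\to\int_0^\infty\!\!\int\frac{\theta^2\omega_\alpha^2}{(\omega_\alpha+s)^2}\,dx\,d(s^{1/(2\ell)})=c_\ell\int\theta^2\omega_\alpha^{1/(2\ell)}\,dx$$

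with $c_\ell>0$. The same argument gives $\|P^\gamma AP^\alpha\|_{\rm HS}^2=o(N_\alpha)$ for $\gamma\ne\alpha$. Since $A$ is self-adjoint, exchanging $\alpha$ and $\gamma$ shows that this quantity is also $o(N_\gamma)$. The terms $\gamma\ne\alpha$ in (A.8) are therefore $o(\varrho_\alpha\varrho_\gamma)=o(t^2)$.

By (A.9), almost surely and for all $\theta$ in a countable dense set containing $1$,

$$t^2w_\alpha^2\int\theta^2(D_\alpha u_\alpha)^2=c_\ell\sigma_\alpha^2\varrho_\alpha^2\int\theta^2\omega_\alpha^{1/(2\ell)}+o(t^2).$$

By (8) and Lemma 3, $\int(D_\alpha u_\alpha)^2\to1$. Dividing by the case $\theta=1$ proves the lemma. □

PROOF OF LEMMA 5. Let $g=\Pi h$, so that $E_\emptyset\{q_\beta(g-h)\}=0$. Apply $D_\alpha$. By (A.3) and the Leibniz rule,

$$E_\alpha\Big\{q_\beta D_\alpha(g-h)+\sum_{j\in\alpha}b_j\Big\}=0,$$

where $b_j$ collects terms in which $g-h$ carries fewer than $\ell$ derivatives in $x^{(j)}$. By Lemma 1 and (D), $\|b_j\|_2+\|\partial_jb_j\|_2\le C$.

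The operator $E_\alpha$ acts only on $z$, as the projection onto $\mathcal L_{S/\alpha}$. We may therefore multiply the expression in braces by $\psi_\alpha$ and integrate over $z$ to get zero. For almost every $x$, the function $D_\alpha g(x,\cdot)$ lies in $\mathcal L_{S/\alpha}$ and has integral $D_\alpha g_\alpha(x)$. So (4) gives

$$D_\alpha g_\alpha(x)=\int\psi_\alpha\,q_\beta\,D_\alpha h\,dz-\sum_{j\in\alpha}c_j(x),\qquad c_j=\int\psi_\alpha b_j\,dz,$$

and $\|c_j\|_2+\|\partial_jc_j\|_2\le C$. If $\alpha\not\subset\beta$, then $D_\alpha h=0$. Otherwise the first term on the right is $\langle M_{\alpha\beta}(x),D_\alpha h(x,\cdot)\rangle$. In both cases its integral against $D_\alpha u$ is $\langle Y_{\alpha\beta},h\rangle$.

The $k$th Fourier coefficient of a function $c$ on $[0,1]$ is at most $\|c'\|_2/|k|$ in absolute value. So the part of $c_j$ with $|k_j|>K$ has norm at most $CK^{-1/2}$, and

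$$\Big|\int c_jD_\alpha u\Big|\le C(\|Q_j^Ku\|+K^{-1/2}).\tag{A.16}$$

Finally, (8) bounds the difference between $\langle u,g_\alpha\rangle$ and $\int D_\alpha u\,D_\alpha g_\alpha$. □

PROOF OF THEOREM 1. Take $u=u_\alpha$ in the definition of $Y_{\alpha\beta}$. By (7) and Lemmas 3 and 5, for almost every $f$,

$$\iota_\beta(t)=\Big\|\sum_{\alpha\in S,\ \alpha\subset\beta}w^{-|\beta\setminus\alpha|}Y_{\alpha\beta}\Big\|+O(w^rL^{-1/6}),\tag{A.17}$$

uniformly in $\beta\notin S$ and $1\le w\le\log(1/t)$. Now fix $w$. The functions $\|M_{\alpha\beta}\|^2$ are uniformly bounded and uniformly Lipschitz. Lemma 4 therefore gives, uniformly in $\beta$,

$$\|Y_{\alpha\beta}\|^2=\int(D_\alpha u_\alpha)^2\|M_{\alpha\beta}\|^2\,dx\to\int\|M_{\alpha\beta}\|^2\,d\pi_\alpha .$$

It remains to remove the cross terms. Let $\alpha\ne\alpha'$ be active subsets of $\beta$, labeled so that there is a $j\in\alpha\setminus\alpha'$. We have $\|(I-Q^J)R(z,\cdot)\|^2=\sum_{|k|>J}(2\pi k)^{-2\ell}$ for every $z$. The definition of $M_{\alpha'\beta}$ then gives $\|(I-Q_j^J)Y_{\alpha'\beta}\|\le C/J$.

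On the other hand, fix $J$ and $|k|\le J$. Apply the argument for (A.16), in the variable $x^{(j)}$ alone, to the bounded Lipschitz function $M_{\alpha\beta}(x)e^{-2\pi ikx^{(j)}}$. With Lemma 3, it shows that the $k$th Fourier coefficient of $(D_\alpha u_\alpha)M_{\alpha\beta}$ in $x^{(j)}$ tends to zero in $L_2$. Thus $\|Q_j^JY_{\alpha\beta}\|\to0$, uniformly in $\beta$.

Letting $t\to0$ and then $J\to\infty$ gives $\langle Y_{\alpha\beta},Y_{\alpha'\beta}\rangle\to0$. Hence $\sup_\beta|\iota_\beta(t)^2-\Gamma_\beta|\to0$, and Lemma 2(iii) completes the proof. □

PROOF OF THEOREM 2. (i) In the absence of hubs there are two possibilities for $\alpha\in S$. If no active component strictly contains $\alpha$, then $\psi_\alpha$ is the reciprocal of the density of $X^{(\alpha)}$. Otherwise $\alpha=\{k\}$ lies in exactly one active pair $\{k,j\}$. Then $\mathcal L_{S/\alpha}$ consists of all square integrable functions of $x^{(j)}$, and $\psi_\alpha$ is the reciprocal of the density of $(X^{(k)},X^{(j)})$.

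In both cases $\psi_\alpha\ge0$, so $\int|\psi_\alpha|q\,dz=1$ by (4). Hence $\|M_{\alpha\beta}\|^2\le\kappa^{|\beta\setminus\alpha|}$ by (A.2). Let $m=|\beta|$. Then $\Gamma_\beta=0$ for $m=1$, $\Gamma_\beta\le2\kappa$ for $m=2$, and

$$\Gamma_\beta\le m\kappa^{m-1}+\binom m2\kappa^{m-2}\le3\kappa^2+3\kappa<0.976\qquad\text{for }m\ge3 .$$

(ii) Let $Z_1,\ldots,Z_d$ be the covariates paired with $k$ in $S$. Make all covariates other than $X^{(j)}$ independent. Give each $Z_i$ a smooth positive density $\phi_\delta$ with mass at least $1-\delta$ on $[0,\delta]$, and make the others uniform.

Let $X^{(j)}$ depend only on $Z$, through a smooth positive conditional density. Require its conditional mean to be at most $\delta$ when $\max_iZ_i\le\delta$, and at least $1-\delta$ when $\max_iZ_i\ge2\delta$. A mixture of two fixed densities with a smooth mixing weight has these properties. Then (D) holds, and for $\alpha=\{k\}$ the solution of (4) is

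$$\psi_\alpha=\sum_{i=1}^d\frac1{\phi_\delta(z_i)}-(d-1).$$

Take $\beta=\{k,j\}$ and the unit vector $h=x^{(j)}-1/2$. Then $\langle M_{\alpha\beta}(x),h\rangle=E(\psi_\alpha h)$ for every $x$. Weighting by $1/\phi_\delta(Z_i)$ makes $Z_i$ uniform, so $E\{h/\phi_\delta(Z_i)\}\to1/2$ as $\delta\to0$, whereas $Eh\to-1/2$. Thus $E(\psi_\alpha h)\to d-1/2$. If $w<d-1/2$, then $\Gamma_\beta>1$ for small $\delta$, and Theorem 1 applies. □

PROOF OF THEOREM 3. By (A.2), $\|Y_{\alpha\beta}\|\le C_0$. So (A.17) gives $\sup_\beta\iota_\beta(t)\le C(w^{-1}+w^rL^{-1/6})$. This tends to zero for $w=\log\log(1/t)$, and Lemma 2(iii) applies. For fixed $w\ge2^{r/2}C_0$, (A.2) gives $\Gamma\le2^r\kappa C_0^2/w^2<1$, and Theorem 1 applies. □

**Verification of Example 2.** Let $g_\lambda$ have coefficients $f_i\eta_i/(\eta_i+\lambda)$ in the basis $e_i$. By (6), it is the nonconstant part of $g^t$ at $t=\lambda\|g_\lambda\|$, and this $t$ tends to zero with $\lambda$. At this $t$,

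$$\iota_{\{2\}}=c\,\delta\,\Big|\sum_i\frac{\phi_if_i}{\eta_i+\lambda}\Big|\Big/\|g_\lambda\| .$$

By (A.1), the prior mean of $\|g_\lambda\|^2$ is $O(\lambda^{-3/10})$. The sum in the numerator is Gaussian, with variance proportional to $\sum_i\phi_i^2\eta_i/(\eta_i+\lambda)^2$.

Suppose that this variance were also $O(\lambda^{-3/10})$. Then $\sum_{\lambda\le\eta_i<2\lambda}\phi_i^2=O(\lambda^{7/10})$, and so $\sum_i\phi_i^2\eta_i^{-3/10}<\infty$. By (A.1), $\phi$ would agree almost everywhere with a continuous function, which is false. Hence the index tends to infinity in probability along some sequence $\lambda\to0$, and almost surely along a subsequence.
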